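# Growth of Semi-definite Variable Metric Updates Along Arbitrary Paths

Claude

*Autonomous unpublished manuscript*

**Summary.** Griewank and Toint showed that one BFGS update for a convex function is bounded uniformly in the step, and gave a necessary condition for one DFP update to share this property. We replace their condition by a necessary and sufficient one, and then treat paths with any number of steps. The function is twice continuously differentiable, convex and not affine on a compact convex set with interior points, and for paths the initial matrix has rank at least two. When the Hessian is Lipschitz continuous, the worst-case BFGS norm, as a function of path length, is bounded, linear, exponential or identically infinite. We characterize all four cases and determine the exponent. Growth is at most linear exactly when the Hessian has a constant nullspace, contained in that of the initial matrix, and the reduced graph lies on a quadric. Minimal surface elements have such a graph.

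*Subject Classifications:* AMS(MOS): 65K05, 90C53.

## Introduction

A partitioned quasi-Newton method keeps one Hessian approximation for each term of a sum of convex functions. No single term determines the step, so the update has to be understood for arbitrary steps and for Hessians that may be singular. The basic result in this setting is Proposition 1 of Griewank and Toint [7]. For a convex function with continuous Hessian $G$ on a compact convex set, and a positive semi-definite matrix $B$, it gives
$$\|B^+_{\rm BFGS}\|\le\|B\|+\max\|G(x)\|.$$
It also shows that the DFP update can be uniformly bounded only if, at every $x$, either $G(x)=0$ or $B$ vanishes on the nullspace of $G(x)$.

Iterating the BFGS estimate gives a bound proportional to the number of steps, however short they are. Bounds free of the number of steps usually come from comparison with the Hessian at a minimizer. This is the approach of bounded deterioration [2], carried over to singular elements in [8]; see also [5] and the trace and determinant analyses in [3, 6]. The result closest to ours is due to Rodomanov and Nesterov [11, Lemma 5.2]. For strongly convex functions with Lipschitz Hessian, it bounds the matrices of the convex Broyden class by an exponential of the path length. It is stated for unit quasi-Newton steps, but its proof applies to any path.

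These results give sufficient conditions for a bound. Here we determine when such bounds hold and when they can be improved. The exponential order turns out to be unavoidable for BFGS except on one class of functions, related to quadrics. On that class the matrices are controlled by the sum of the *squared* step lengths, with no reference to a limit point. Our lower bounds, like the DFP result of [7], concern arbitrary steps. We do not claim that a given minimization algorithm generates the worst paths.

Section 2 sets out the notation and hypotheses. Section 3 states the results and proves the upper bounds. Section 4 identifies the exceptional functions, and Sect. 5 supplies the lower bounds. The minimal surface problem is considered in Sect. 6, and Sect. 7 lists some remaining questions.

## 2. Paths of Updates and General Assumptions

Throughout, $D\subset\mathbb R^n$ is compact and convex with nonempty interior $D^\circ$. The function $f$ is twice continuously differentiable near $D$, with gradient $g$. Its Hessian $G$ is positive semi-definite and not identically zero on $D$, and $c_0=\max_D\|G(x)\|$. The matrix $B$ is symmetric and positive semi-definite. We write $M[z]=z^TMz$ and use $\preceq$ for the semi-definite order. The letter $c$ denotes positive constants that do not depend on the steps.

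For a step from $x$ to $x+s$ in $D$, put
$$y=g(x+s)-g(x)=\bar Gs,\qquad \bar G=\int_0^1G(x+ts)\,dt .$$
Either $y=0$ or $y^Ts>0$. In the second case let
$$v=\frac{y}{\sqrt{y^Ts}},\qquad P=I-\frac{sy^T}{y^Ts}.$$
Then $P^T\bar GP=\bar G-vv^T$, which contains Powell's inequality $\|v\|^2\le c_0$ [10]. With $M/s=M-Mss^TM/M[s]$, the two updates are
$$B^+_{\rm BFGS}=B/s+vv^T,\qquad B^+_{\rm DFP}=P^TBP+vv^T. \tag{1}$$

For positive semi-definite $M$ with $Ms\neq0$, the matrix $M/s$ is a shorted operator [1]:
$$(M/s)[z]=\min_tM[z+ts].$$
It is therefore monotone in $M$, it satisfies $M/s\preceq P^TMP$, and
$$ww^T\preceq M,\quad w^Ts=0\quad\text{imply}\quad ww^T\preceq M/s. \tag{2}$$
For positive definite $M$, duality gives
$$(M/s)[z]=\max\{(w^Tz)^2:\ w^Ts=0,\ M^{-1}[w]\le1\}. \tag{3}$$
From (1) we also obtain a known property of both formulae (see [4] and [11, Lemma 3.1]):
$$B\preceq\lambda\bar G,\quad\lambda\ge1\quad\text{imply}\quad B^+\preceq\lambda\bar G. \tag{4}$$

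A *path* is a finite sequence $x_0,\dots,x_k$ in $D$, with $k\ge0$ and steps $s_j=x_{j+1}-x_j$. Starting from $B_0=B$, we apply the same formula (1) at every step. The path is *admissible* if all updates are defined, that is, if $y_j^Ts_j>0$ and, for BFGS, $B_js_j\ne0$. Set
$$\ell=\sum_j\|s_j\|,\qquad q=\sum_j\|s_j\|^2,\qquad \Phi(L)=\sup\{\|B_k\|:\text{ admissible paths with }\ell\le L\}.$$
A subscript on $\Phi$ indicates the formula.

Neither update lowers the rank, and BFGS preserves it [7]. If $B$ has rank one, every updated BFGS matrix has the form $vv^T$ and norm at most $c_0$. For paths we shall therefore assume $\operatorname{rank}B\ge2$.

Call a convex set $\Omega\subset D$ with nonempty interior *regular* if the range of $G(x)$ is a fixed subspace $R$, of dimension $r\ge2$, for all $x\in\Omega$. Let $\Pi$ be the orthogonal projector onto $R$. Since $(I-\Pi)g$ is constant on $\Omega$, we have
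$$f(x)=\hat f(\Pi x)+\text{a linear term},$$
where the *reduced function* $\hat f$ has a positive definite Hessian. In particular, $G(x)$ depends only on $\Pi x$.

Let $A(x)$ be the pseudo-inverse of $G(x)$. For $x,x'$ in a regular set, define
$$\gamma(x,x')=\max\Big\{\log\frac{A(x')[w]}{A(x)[w]}:\ 0\ne w\in R,\ w^T(x'-x)=0\Big\}. \tag{5}$$
This function is continuous. Where $\Pi x\ne\Pi x'$, the subspace in (5) varies continuously, and elsewhere $A(x)=A(x')$.

For a closed polygon in $\Omega$ of perimeter $p>0$, let $\Gamma$ be the sum of $\gamma$ over its directed edges. The *growth exponent* is the supremum over all such polygons,
$$h(\Omega)=\sup\Gamma/p. \tag{6}$$
Polygons with two vertices show that $h(\Omega)\ge0$. By continuity, replacing $\Omega$ by its interior does not change $h$.

## 3. Bounds for Semi-definite Updates

We first complete the analysis of a single DFP update.

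**Proposition 1.** *Let $\beta$ be the supremum of $\|B^+_{\rm DFP}\|$ over all steps in $D$ with $y^Ts>0$. Let $\kappa$ be the least nonnegative number such that*
$$\|G(x)\|\,B\preceq\kappa\,G(x)\quad\text{for all }x\in D, \tag{7}$$
*with $\kappa=\infty$ if there is none. Then*
$$\beta\le\max\{\kappa,c_0\},\qquad\kappa\le\max\{4\beta,\|B\|\}.$$
*Thus the DFP update is uniformly bounded if and only if $\kappa$ is finite.*

*Proof.* Averaging (7) along the step gives $\|\bar G\|B\preceq\kappa\bar G$. The first inequality now follows from (4).

Suppose that $\beta<\infty$. Take $x\in D^\circ$ with $G=G(x)\ne0$, and a unit eigenvector $e$ for the eigenvalue $\lambda=\|G\|$. For every $d$ with $Gd\neq0$, the steps $s=\varepsilon d$ give, as $\varepsilon\to0$,
$$B\big[e-d\,(d^TGe)/G[d]\big]\le\beta. \tag{8}$$
If $Gz=0$, the choice $d=e-z$ yields $B[z]\le\beta$. Since $z$ can be scaled, $Bz=0$. When $G$ has rank one, this already gives $\lambda B\preceq\|B\|G$.

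Otherwise, take $z$ in the range of $G$ with $z^Te=0$ and $G[z]=\lambda$. The choices $d=e\mp z$ in (8) give $B[e\pm z]\le4\beta$. Hence
$$B[ae+bz]\le B[e]+B[z]\le4\beta\qquad(a^2+b^2=1).$$
Every $u$ in the range of $G$ with $G[u]=\lambda$ has this form, so $\lambda B\preceq4\beta G$. Continuity covers the boundary of $D$. Q.E.D.

The necessary condition of [7] is strictly weaker than (7). It holds for $f=x_1^4+\|x\|^6$ on the unit disc with $B=I$. Here $\kappa=\infty$, because the condition number of $G$ is unbounded on the first axis.

For paths, the relevant nullspace condition is the following.

**(C)** *The nullspace of $G(x)$ is the same for all $x\in D$ and is contained in the nullspace of $B$.*

If (C) holds and $\operatorname{rank}B\ge2$, then $D$ is regular, and we write $h=h(D)$. In this situation, $f$ is said to be of *quadric type* if the graph of $\hat f$ lies on a nonsingular quadric. In reduced variables this means that
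$$X^TQX=0,\qquad X=(x,\hat f(x),1), \tag{9}$$
for a fixed nonsingular symmetric matrix $Q$ of order $r+2$. Positive definite quadratics, $\sqrt{1+\|x\|^2}$ and $-\sqrt{1-\|x\|^2}$ are examples of such reduced functions.

We write $\asymp$ when a ratio stays between positive constants for large $L$.

**Theorem 2.** *Let the assumptions of Sect. 2 hold, and let $\operatorname{rank}B\ge2$.*

*(i) If (C) holds and $G$ is Lipschitz continuous on $D$, then $h<\infty$. On every admissible path,*
$$\|B_k\|\le c\,(1+q)\exp(h\ell)\ \ \text{for BFGS},\qquad\|B_k\|\le c\exp(h\ell+cq)\ \ \text{for DFP}. \tag{10}$$
*The BFGS exponent is exact:*
$$\lim_{L\to\infty}L^{-1}\log\Phi_{\rm BFGS}(L)=h. \tag{11}$$

*(ii) Under (C), $h=0$ if and only if $f$ is of quadric type. In that case $G$ is Lipschitz continuous.*

*(iii) Exactly one of the following cases occurs.*

1. *(C) holds and $f$ is quadratic. Then $\Phi$ is bounded for both formulae.*
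2. *(C) holds and $f$ is of quadric type but not quadratic. Then $\Phi_{\rm BFGS}(L)\asymp L$, whereas $\log\Phi_{\rm DFP}(L)\asymp L$.*
3. *(C) holds and $f$ is not of quadric type. Then $\liminf_{L\to\infty}L^{-1}\log\Phi(L)>0$ for both formulae. If $G$ is Lipschitz continuous, $\log\Phi(L)\asymp L$.*
4. *(C) fails. Then $\liminf_{L\to\infty}L^{-1}\log\Phi(L)>0$ for both formulae. If $G$ is Lipschitz continuous, $\Phi(L)=\infty$ for every $L>0$.*

*(iv) In cases 1 and 2, the BFGS matrices satisfy $\|B_k\|\le c(1+q)$. In cases 3 and 4, for every $\varepsilon>0$, they are unbounded over the admissible paths with $q\le\varepsilon$.*

We prove (10) now. The remaining assertions occupy the next two sections.

*Proof of (10).* Every $y_j$ lies in $R$, so every $B_j$ has its range in $R$. We may therefore regard all matrices as acting on $R$, where $G$ is uniformly positive definite. Lipschitz continuity gives $|\gamma(x,x')|\le c\|x-x'\|$, and so $h<\infty$.

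Consider one step, and put $G=G(x)$, $G'=G(x+s)$ and $\gamma=\gamma(x,x+s)$. By (3) and (5),
$$G/s\preceq\exp(\gamma)\,G'/s. \tag{12}$$
The numbers $y^Ts$, $G[s]$ and $G'[s]$ are comparable to $\|\Pi s\|^2$, and
$$\|y-Gs\|+\|y-G's\|\le c\|s\|\,\|\Pi s\|. \tag{13}$$

Let $u=G's/\sqrt{G'[s]}$, so that $G'=G'/s+uu^T$. With $\alpha=(y^Ts/G'[s])^{1/2}$ we have
$$v=\alpha u+t,\qquad t=\frac{y-\alpha^2G's}{\sqrt{y^Ts}},\qquad t^Ts=0.$$
By (13), $|\alpha^2-1|\le c\|s\|$ and $\|t\|\le c\|s\|$. Hence (2) gives
$$vv^T\preceq2\alpha^2uu^T+2tt^T\preceq c\,uu^T+c\|s\|^2\,G'/s. \tag{14}$$
Let $\lambda_j$ be the least number with $B_j\preceq\lambda_jG(x_j)$, and let $\gamma_j=\gamma(x_j,x_{j+1})$. For BFGS, (12) and (14) show that
$$\lambda_{j+1}\le\max\{\exp(\gamma_j)\lambda_j+c\|s_j\|^2,\ c\}. \tag{15}$$

For DFP we need in addition
$$P^TGP\preceq(1+c\|s\|^2)\,G/s. \tag{16}$$
Both sides annihilate $s$, so it suffices to test vectors $z\in R$ with $z^TGs=0$. For these, $(G/s)[z]=G[z]$ and
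$$G[Pz]=G[z]+G[s]\,\frac{((y-Gs)^Tz)^2}{(y^Ts)^2}.$$
Thus (13) proves (16). Consequently (15) holds for DFP with $\gamma_j+c\|s_j\|^2$ in place of $\gamma_j$.

Closing the subpath $x_i,\dots,x_k$ with one further edge shows that
$$\gamma_i+\dots+\gamma_{k-1}\le h\ell+c\qquad(0\le i<k).$$
Iterating (15) now gives (10). Q.E.D.

## 4. Functions with Zero Growth Exponent

The next lemma is a finite-step counterpart of the theorem of Maschke, Pick and Berwald, by which a smooth nondegenerate hypersurface with vanishing cubic form is a quadric [9]. We give a direct proof that needs only two derivatives.

**Lemma 3.** *Let $\Omega$ be open and regular. Then $h(\Omega)=0$ if and only if (9) holds on $\Pi\Omega$ for some nonsingular $Q$. In that case, in reduced variables,*
$$G=c\,(\det W)^{-1/2}W^{-1},\qquad W(x)=W_0+bx^T+xb^T+\nu xx^T, \tag{17}$$
*where $W$ is positive definite on $\Pi\Omega$. With $\eta=W^{-1}(b+\nu x)$,*
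$$\partial_kG_{ij}=-(\eta_kG_{ij}+\eta_jG_{ik}+\eta_iG_{jk}). \tag{18}$$
*Moreover, $G$ is Lipschitz continuous and has range $R$ on the closure of $\Omega$.*

*Proof.* The condition $h(\Omega)=0$ says that $\Gamma\le0$ for all closed polygons. It is unaffected by reduction and by affine changes of variables. We work in reduced variables and omit the hat.

*Sufficiency.* Suppose that (9) holds, and let $J$ be the Jacobian of $X(x)$. The columns of $J$ together with $X$ span a hyperplane $H$, which does not contain the coordinate vector $e_{r+1}$. Differentiating (9) shows that the nonzero vector $QX$ is normal to $H$. Hence $\rho=-e_{r+1}^TQX$ never vanishes, and a second differentiation gives
$$J^TQJ=\rho G.$$
For $w\in\mathbb R^r$, put $\omega=(w,0,-w^Tx)$ and $Z=Q^{-1}\omega$. Since $Z^TQX=\omega^TX=0$, we can write $Z=Ju+\theta X$. Then $w=J^T\omega=\rho Gu$ and $\omega^TZ=w^Tu$, so that
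$$(\rho G)^{-1}[w]=Q^{-1}[(w,0,-w^Tx)]. \tag{19}$$
The right side depends on $x$ only through $w^Tx$. Therefore $\gamma(x,x')=\log(\rho(x')/\rho(x))$, and every closed polygon has $\Gamma=0$.

*Necessity.* Suppose that $h(\Omega)=0$. Normalize so that $0\in\Omega$, $f(0)=0$, $g(0)=0$ and $G(0)=I$.

Polygons with two vertices show that the ratio in (5) is independent of $w$, so $\gamma$ is antisymmetric. Triangles, taken in both orientations, then give $\gamma(x,x')=\gamma(0,x')-\gamma(0,x)$. Put $a(x)=\exp(-\gamma(0,x))$ and $W=aG^{-1}$. Then $W$ is continuous, $W(0)=I$, and
$$W(x')[w]=W(x)[w]\quad\text{whenever}\quad w^T(x'-x)=0. \tag{20}$$

Assume for the moment that $W$ is smooth. By (20), the gradient of $W(\cdot)[w]$ is parallel to $w$. As it is quadratic in $w$, it equals $2(z^Tw)w$ for some $z=z(x)$. Thus
$$\partial_kW_{ij}=\delta_{ki}z_j+\delta_{kj}z_i. \tag{21}$$
Equality of mixed derivatives gives $\partial_lz_k=0$ and $\partial_lz_l=\partial_kz_k$ for $l\ne k$. Since $r\ge2$, it follows that $z=b+\nu x$, so $W$ has the form in (17). For merely continuous $W$, apply this argument to its mollifications on smaller convex sets. These inherit (20), and the finite-dimensional space of polynomials in (17) is closed under limits.

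Put $M=W^{-1}$ and $\eta=Mz$. From (21),
$$\partial_kM_{ij}=-M_{ik}\eta_j-M_{jk}\eta_i,\qquad\nabla\log\det W=2\eta.$$
Since $G=aM$ is a Hessian, $\partial_kG_{ij}=\partial_jG_{ik}$ in the sense of distributions. This identity reads
$$M_{ij}(\partial_ka+a\eta_k)=M_{ik}(\partial_ja+a\eta_j).$$
Multiplying by $W_{ij}$ and summing over $i,j$ gives $(r-1)(\nabla a+a\eta)=0$. Hence $a=(\det W)^{-1/2}$. This proves (17) and (18), and shows that $f$ is analytic.

Now define a nonsingular matrix $Q$ by
$$Q[(x,t,1)]=\|x\|^2-2t(1+b^Tx)+(\|b\|^2-\nu)t^2.$$
Near the origin, this quadric is the graph of an analytic function $\tilde f$ whose value and gradient vanish at $0$. Direct multiplication verifies that
$$Q^{-1}(w,0,-w^Tx)=\big(w+(w^Tx)b,\ w^Tx,\ -b^Tw-\nu w^Tx\big).$$
The right side of (19) is therefore $W(x)[w]$. So $\tilde f$ has Hessian $\rho^{-1}W^{-1}$ with $\rho(0)=1$, and the preceding paragraph, applied to $\tilde f$, gives $\rho^{-1}=(\det W)^{-1/2}$. Thus $\tilde f=f$ near $0$, and analyticity extends (9) to all of $\Omega$.

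Finally, $\det G$ is a constant multiple of $(\det W)^{-(r+2)/2}$. Since $G$ is bounded, $\det W$ is bounded away from zero. The expression for $G$ in (17) is thus smooth and nonsingular near the compact convex closure of $\Omega$. Q.E.D.

## 5. Lower Bounds

From now until the end of this section, $\operatorname{rank}B\ge2$ and one of the two formulae is fixed. Instead of following $B_k$ itself, we follow a vector $w$ with $ww^T\preceq B_k$.

A *state* is a pair $(x,w)$ with $x\in D^\circ$ and $w\ne0$. Let $K(L)$ consist of the states with the following property: for every $\varepsilon>0$, there are an admissible path and a vector $w'$ such that
$$\ell\le L+\varepsilon,\qquad\|x_k-x\|<\varepsilon,\qquad\|w'-w\|<\varepsilon,\qquad w'w'^T\preceq B_k.$$
The sets $K(L)$ increase with $L$. If states in $K(L_i)$ converge to a state and $L_i\to L$, the limit lies in $K(L)$. We call this property *closedness*. Also,
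$$(x,w)\in K(L),\quad L<L'\quad\text{imply}\quad\|w\|^2\le\Phi(L'). \tag{22}$$
On the range of $G(x)$ we use the norm $|w|_x=A(x)[w]^{1/2}$.

**Lemma 4.** *In (a) and (b), let $x,x+s\in D^\circ$ and $y^Ts>0$.*

*(a) $K(0)$ contains every state $(x',w)$ with $ww^T\preceq B$, and $K(\|s\|)$ contains $(x+s,v)$.*

*(b) Let $(x,w)\in K(L)$. If $w^Ts=0$ and $0<a^2+b^2\le1$, then $(x+s,aw+bv)\in K(L+\|s\|)$. For DFP, $(x+s,P^Tw)\in K(L+\|s\|)$ whenever $P^Tw\ne0$, whatever the value of $w^Ts$.*

*(c) Let $(x,w)\in K(L)$ and $\operatorname{rank}G(x)\ge2$. If $w,w'$ lie in the range of $G(x)$ and $|w'|_x=|w|_x$, then $(x,w')\in K(L)$.*

*(d) Let $(x,w)\in K(L)$ and $G(x)\ne0$. If $w$ is outside the range of $G(x)$, then $K(L)$ is unbounded.*

*Proof.* For (a), use paths with zero steps and with one step. In the second case, perturb $s$ if necessary so that $Bs\ne0$.

For (b), take a path and a vector $w'$ that approximate $(x,w)$. Since $\operatorname{rank}B_k\ge2$, the nullspace of $B_k$ does not contain the hyperplane orthogonal to $w'$. We can therefore choose $s'$ close to $s$ with $w'^Ts'=0$ and $B_ks'\ne0$. If the approximation is close enough, this step is admissible. By (1), (2) and the Schwarz inequality,
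$$B_{k+1}\succeq w'w'^T+v'v'^T\succeq(aw'+bv')(aw'+bv')^T.$$
Now pass to the limit. The vector $aw+bv$ is nonzero because $w^Ts=0<v^Ts$. The assertion for DFP follows directly from (1).

Letting the step tend to zero in (b) gives, by closedness,
$$\Big(x,\ aw+b\,\frac{G(x)d}{\sqrt{G(x)[d]}}\Big)\in K(L)\quad\text{if }\ w^Td=0,\ \ G(x)d\ne0. \tag{23}$$

For (c), use the inner product $A(x)$ on the range of $G(x)$. Let $e$ be a unit vector orthogonal to $w$, and take $d=A(x)e$ in (23). If $|w|_x\le\sigma$, this allows us to replace $w$ by
$$(1+\sigma^2\psi^2)^{-1/2}\,\big(w\cos\psi+|w|_x\,e\sin\psi\big).$$
A rotation through the angle $\psi$, performed in $m$ equal stages, thus multiplies the norm by $(1+\sigma^2\psi^2/m^2)^{-m/2}$. This factor tends to one, and closedness proves (c).

For (d), choose $z$ with $G(x)z=0$ and $w^Tz\ne0$. Let $e$ be a Euclidean unit eigenvector for $\|G(x)\|$, and put
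$$u=\|G(x)\|^{1/2}e,\qquad w_j=\frac{w+ju}{\sqrt{j+1}}.$$
Then $w_j^Tz\ne0$. Using $d=e-(w_j^Te/w_j^Tz)z$ in (23), we may replace $w_j$ by
$$\sqrt{\frac{j+1}{j+2}}\,w_j+\frac{u}{\sqrt{j+2}}=w_{j+1}.$$
All the states $(x,w_j)$ therefore lie in $K(L)$, and $\|w_j\|\to\infty$. Q.E.D.

**Lemma 5.** *Let $\Omega$ be open and regular, with $\operatorname{range}B\subset R$. For every closed polygon in $\Omega$ and every integer $m\ge1$, the set $K(mp)$ contains a state with $\|w\|^2=\|B\|\exp(m\Gamma)$. Consequently*
$$\liminf_{L\to\infty}L^{-1}\log\Phi(L)\ge h(\Omega). \tag{24}$$

*Proof.* By closedness and the continuity of $\gamma$, we may assume that no edge is orthogonal to $R$. Start at a vertex with a vector $w_0$ such that $w_0w_0^T\preceq B$ and $\|w_0\|^2=\|B\|$.

Before traversing an edge from $x$ to $x'$, use Lemma 4(c) to turn the current vector into a maximizer of (5). Then carry it unchanged to $x'$, using Lemma 4(b) with $(a,b)=(1,0)$. We have
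$$|w|_{x'}^2=\exp(\gamma(x,x'))\,|w|_x^2.$$
After $m$ circuits, turn the vector back into a multiple of $w_0$. This proves the first assertion, and (22) gives (24). Q.E.D.

The next lemma shows how (C) is forced. Its main difficulty is to exclude points at which the whole Hessian vanishes.

**Lemma 6.** *Suppose that $K(L)$ is bounded for some $L>0$, and let $U=\{x\in D^\circ:G(x)\ne0\}$. Then every nonempty open convex set $\Omega\subset U$ is regular, with $\operatorname{range}B\subset R$. If all these sets have $h(\Omega)=0$, or if $G$ is Lipschitz continuous, then (C) holds.*

*Proof.* Let $x\in U$. By Lemma 4(a) and (d), the range of $G(x)$ contains the range of $B$. It also contains $g(x)-g(x')$ for all $x'\in D^\circ$ with $\|x-x'\|<L$. Differentiating in $x'$ gives $\operatorname{range}G(x')\subset\operatorname{range}G(x)$. By symmetry the range is locally constant on $U$, which proves the first assertion.

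For the second assertion, it suffices to show that, for each such $\Omega$,
$$G\text{ has range }R\text{ on the closure of }\Omega. \tag{25}$$
Indeed, fix $x_0\in U$ and consider the open balls centred at $x_0$ whose intersection with $D^\circ$ lies in $U$. If there were a largest one, (25) and compactness would allow it to be enlarged. Hence $U=D^\circ$, and (25) with $\Omega=D^\circ$ gives (C).

If $h(\Omega)=0$, then (25) is part of Lemma 3. Suppose instead that $G$ is Lipschitz continuous, and that $G(x_*)$ is singular on $R$ at a point $x_*$ in the closure of $\Omega$. Intersecting $\Omega$ with a ball about $x_*$, we may assume that its diameter is at most $L$. Let $\Lambda$ bound $\|w\|^2$ on $K(L)$, and let $\mu(x)$ be the least eigenvalue of $G(x)$ on $R$. We reach a contradiction in three steps.

*Step 1: the condition number is bounded.* Fix $x_1\in\Omega$. By the inverse function theorem, $g(\Omega)$ contains $g(x_1)+\{z\in R:\|z\|\le\delta\}$ for some $\delta>0$. Given $x\in\Omega$, let $e\in R$ be a unit eigenvector for $\mu(x)$. Some step from a point of $\Omega$ to $x$ then has $|e^Ty|\ge\delta$. Since $y^Ts\le c_0L^2$, this step satisfies
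$$|v|_x^2\ge\frac{\delta^2}{c_0L^2\mu(x)}.$$
By Lemma 4(a), $(x,v)\in K(L)$. Turning $v$ into an eigenvector for $\|G(x)\|$ gives $\|G(x)\|\,|v|_x^2\le\Lambda$. Therefore
$$\|G(x)\|\le\chi\,\mu(x)\quad\text{on }\Omega,\qquad\chi=\Lambda c_0L^2/\delta^2. \tag{26}$$

*Step 2: an algebraic estimate.* Let $T$ be a symmetric trilinear form on a Euclidean space of dimension $r\ge2$, and let $\tau(s)=\operatorname{trace}T(s,\cdot,\cdot)$. Suppose that
$$\Big|\sum_{i=1}^3T(s_i,u_i,u_i)\Big|\le\theta\sum_{i=1}^3\|s_i\| \tag{27}$$
whenever $s_1+s_2+s_3=0$ and each $u_i$ is a unit vector orthogonal to $s_i$. We claim that, for every unit vector $u$ orthogonal to $s$,
$$\Big|T(s,u,u)-\frac{\tau(s)}{r+2}\Big|\le c_r\theta\|s\|, \tag{28}$$
where $c_r$ depends only on $r$.

The best constants in (27) and (28) are seminorms of $T$ on a finite-dimensional space. It is therefore enough to treat $\theta=0$. Taking $s_3=0$ shows that $T(s,u,u)$ has a value $l(s)$ independent of the unit vector $u\perp s$. The function $l$ is homogeneous, and (27) makes it additive. Put
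$$C(a,b,d)=T(a,b,d)-l(a)\,b^Td-l(b)\,a^Td-l(d)\,a^Tb.$$
Then $C(s,u,u)=0$ whenever $s\perp u$, so $C(u,u,u)$ is constant on the unit sphere. Being odd, it vanishes. Thus $C=0$ and $\tau=(r+2)l$, which proves the claim.

*Step 3: the Hessian cannot degenerate.* For a polygon with $0<p\le L$, Lemma 5 with $m=\lfloor L/p\rfloor$ gives
$$\Gamma\le\theta_0p,\qquad\theta_0=\frac2L\log\frac{\Lambda}{\|B\|}. \tag{29}$$
Pass to orthonormal reduced variables. Small triangles near any given point lift isometrically to $\Omega$, so (29) applies to them.

At almost every $x$, the Hessian is differentiable and its derivative $T$ is a symmetric trilinear form. At such a point, with $u=G^{-1}w$,
$$\partial_s\log G^{-1}[w]=-\frac{T(s,u,u)}{G[u]},\qquad\partial_s\log\det G=\tau(s).$$
Here the trace is taken in the inner product $G(x)$, in which $w^Ts=0$ means $u\perp s$.

Apply (29) to the triangles at $x$ with edges $\varepsilon s_1,\varepsilon s_2,\varepsilon s_3$, and let $\varepsilon\to0$ from both sides. This gives (27) in the inner product $G(x)$, with $\theta=\theta_0/\sqrt{\mu(x)}$. By (26) and (28), the function
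$$E_w(x)=\log G(x)^{-1}[w]+\frac{\log\det G(x)}{r+2}$$
satisfies, almost everywhere,
$$|\partial_sE_w|\le c_r\theta_0\sqrt\chi\,\|s\|\qquad(w\neq0,\ w^Ts=0).$$
Since $E_w$ is locally Lipschitz, mollification extends this bound to its differences along every segment parallel to $s$.

Take $s=x_*-x_1$ and a nonzero $w$ with $w^Ts=0$. Then $E_w$ stays bounded as $x$ moves from $x_1$ towards $x_*$. However, $\mu(x)\to0$ on this segment, and (26) gives
$$\exp E_w(x)\ge\frac{\|w\|^2}{\chi}\,\mu(x)^{-2/(r+2)}\to\infty.$$
This contradiction proves (25). Q.E.D.

*Completion of the proof of Theorem 2.* Since $q\le\ell\operatorname{diam}D$, the bound (10), together with (24) for $\Omega=D^\circ$, proves (11). Part (ii) is Lemma 3 for $\Omega=D^\circ$.

In (iii), case 1 follows from (4). Case 3 follows from (ii), (24) and (10). In case 4, if $K(L)$ is unbounded for every $L>0$, then (22) gives $\Phi(L)=\infty$ for every $L>0$. Otherwise Lemma 6 shows that $G$ is not Lipschitz continuous, and provides a set $\Omega$ with $h(\Omega)>0$ to which (24) applies.

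In case 2, the upper bounds follow from (10) with $h=0$. For the lower bounds, (18) gives, in reduced variables,
$$y=(1-\eta^Ts)\,Gs-\tfrac12G[s]\,\eta+O(\|s\|^3).$$
As $f$ is not quadratic, $\eta\ne0$ at some interior point $x$. Since $r\ge2$, we can fix a short step $s\in R$ from $x$ for which $y$ is not parallel to $G(x)s$. Write
$$v=\alpha\,G(x)s+t,\qquad t\in R,\quad t^Ts=0,\quad t\ne0.$$
In the inner product $A(x)$, the vector $G(x)s$ spans the orthogonal complement of $V=\{z\in R:z^Ts=0\}$ in $R$. Start from any state at $x$ supplied by Lemma 4(a).

For BFGS, turn the current vector $w$ into a positive multiple of $t$, and carry it unchanged to $x+s$. On the return step, Lemma 4(b) lets us replace it by $aw+bv$ with $a,b\ge0$ and $a^2+b^2=1$. We have
$$|aw+bv|_x\ge a|w|_x+b|t|_x.$$
The best choice of $a$ and $b$ increases $|w|_x^2$ by at least $|t|_x^2$. Each round trip has length $2\|s\|$, so $\Phi_{\rm BFGS}$ grows at least linearly.

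For DFP, the matrix $P^T$ projects $R$ onto $V$ along $y$. This projection is not $A(x)$-orthogonal, so its norm with respect to $|\cdot|_x$ exceeds one. Turn $w$ into a direction attaining that norm, move to $(x+s,P^Tw)$, and carry $P^Tw$ back unchanged. Each round trip multiplies $|w|_x$ by the same factor greater than one. Hence $\Phi_{\rm DFP}$ grows exponentially.

The first assertion of (iv) is (10) with $h=0$. If $K(L)$ is unbounded for every $L>0$, the second follows from $q\le\ell^2$. Otherwise, in cases 3 and 4, we have found a set $\Omega$ as in Lemma 5 with $h(\Omega)>0$. Choose in it a polygon with $\Gamma>0$ and with no edge orthogonal to $R$.

Define $K'(L)$ in the same way as $K(L)$, with $q$ in place of $\ell$. Closedness and Lemma 4 hold with the same proofs, a step now costing $\|s\|^2$. In the proof of Lemma 5, carry $w$ along each edge in $j$ equal substeps. The final state is unchanged, while the total cost tends to zero as $j\to\infty$. Thus $K'(0)$ contains states with $\|w\|^2=\|B\|\exp(m\Gamma)$ for every $m$, which proves (iv). Q.E.D.

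The theorem shows that stability for one update does not imply stability along short paths. Take $f=\|x\|^4$ on the unit disc and $B=I$. By [7] and Proposition 1, a single update of either kind is uniformly bounded. Yet (C) fails at the origin, so both formulae produce arbitrarily large matrices on arbitrarily short paths.

## 6. An Application to the Minimal Surface Problem

A sufficient decrease condition controls $q$ even when it gives no control of $\ell$. For elements of quadric type, Theorem 2 therefore yields bounds that do not depend on how the search directions are computed.

**Corollary 7.** *Let $F=\sum_if_i$ have Hessian at least $\mu I$ on $D$, where $\mu>0$. Suppose that each $f_i$ satisfies the assumptions of Sect. 2, and that its Hessian has a constant nullspace equal to that of its initial approximation. Suppose also that each $f_i$ either is of quadric type or has a Hessian of rank one. Let $x_k\in D$ be any sequence such that*
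$$F(x_{k+1})\le F(x_k)+\sigma\nabla F(x_k)^Ts_k \tag{30}$$
*for a fixed $\sigma\in(0,1)$. Update each element by BFGS or by DFP, skipping the update when its gradient difference is zero. Then the element matrices are bounded by a constant independent of $k$ and of the sequence.*

*Proof.* Strong convexity and (30) give
$$F(x_k)-F(x_{k+1})\ge\frac{\sigma\mu}{2(1-\sigma)}\|s_k\|^2.$$
Summing, we obtain
$$q\le\frac{2(1-\sigma)}{\sigma\mu}\Big(\max_DF-\min_DF\Big).$$
Each element matrix stays positive definite on the range of its Hessian, so all the required updates are defined. A skipped step changes neither that Hessian nor its approximation, and has $\gamma=0$. It therefore satisfies (15), and (10) applies with $h=0$ to every element of quadric type. For an element of rank one, both formulae return $vv^T$, whose norm is bounded. Q.E.D.

The minimal surface test problem of [7] has the elements
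$$\frac1m\sqrt{1+\frac m2\big[(a-d)^2+(b-c)^2\big]},$$
where $a,b,c,d$ are the heights at the corners of one of $m$ squares. The reduced graph is a sheet of a hyperboloid. An element that meets the fixed boundary is again of quadric type or has rank one.

With the boundary heights fixed, the diagonal differences determine all free variables. Hence $F$ has compact level sets and a positive definite Hessian. Condition (30) keeps the iterates in a level set, which we may take as $D$. Corollary 7 then applies whenever the initial matrices have the correct nullspaces.

If an interior element is instead initialized with a positive multiple of the $4\times4$ identity, (C) fails. By Theorem 2, no bound in terms of $\ell$ or $q$ then holds over all admissible paths.

## 7. Conclusions and Remaining Questions

For Lipschitz continuous Hessians and initial matrices of rank at least two, Theorem 2 determines the worst-case order of growth of both updates. The advantage that BFGS has over DFP in one step becomes a difference in this order precisely for the nonquadratic functions of quadric type.

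Three questions are not settled here.

1. For Hessians that are only continuous, we have characterized subexponential growth, but not the finiteness of $\Phi(L)$.
2. We have found the exact exponent only for BFGS. The DFP exponent, and the growth of the intermediate Broyden updates, remain to be determined.
3. It remains to decide which of the paths constructed in Sect. 5 can arise as projections of the iterates of a partitioned method.
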